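# Tight trade-off between running time and accuracy in minimizing the margin-based ensemble error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected error of a majority vote of $k$ randomly drawn classifiers is an explicit but nonconvex function of the classification margins. Cai, Zhang and Peng proposed to minimize it over the mixtures of $n$ classifier spaces, and gave a heuristic for the task. We determine the complexity of this problem. For every odd $k\ge3$ and every $R>1$, the minimum can be approximated within a factor $R$ in time $n^{O(k/(R^2\ln R))}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant independent of $k$ and $R$. We also determine the exponent, $\Theta(1/(R\gamma)^2)$, for finding a weighted vote whose number of errors is at most $R\ge2$ times the least possible number of margins below $\gamma$. In particular, under the same hypothesis, no polynomial-time algorithm improves on the order of the ratio attained by the soft-margin linear program.

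*Keywords:* Classifier ensemble; Classification margin; Approximation ratio; Linear programming; Optimal bound

## 1. Introduction

Bagging, random forests and boosting all predict by a vote, and the accuracy of the vote is usually explained through its classification margins [5,17]. Cai, Zhang and Peng [6] made the connection exact for a committee of $k$ independently drawn classifiers: its expected error is the average of a binomial tail over the margin distribution. They proposed to mix several classifier spaces with weights that minimize this average. The same loss was later studied by Lacasse et al. [13]. Since the objective is not convex, it is replaced in [6] by a soft-margin linear program, with no guarantee on the result. Most margin-based methods make a replacement of this kind. We ask how much of the resulting loss is unavoidable, and how much can be recovered with more computation.

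Several partial answers are known. Pruning an ensemble is hard even to approximate [19]. A polynomial of fixed degree can be minimized over the simplex up to a small fraction of its range [8], but this says little when the optimal error is small. Among convex surrogates for the error at margin $\gamma$, the hinge loss has essentially the best approximation ratio, of order $1/\gamma$ [3]. For Euclidean margins, a factor $\sqrt{\ln(1/\gamma)}$ can be gained in polynomial time [4,14]. In that setting, Diakonikolas, Kane and Manurangsi [9] obtained ratio $R$ in time $\exp(\tilde O(1/(R\gamma)^2))$ and proved hardness for a ratio of the form $\gamma^{-o(1)}$.

The closest work is by the same authors [10] and treats the $\ell_1/\ell_\infty$ margins of voting. It reaches constant ratios in time $n^{O(1/\gamma^2)}$. It also gives a matching conditional lower bound for a constant ratio, when the output must keep almost the whole margin. To our knowledge, matching bounds as a function of the ratio were not known, and no multiplicative guarantee had been given for the objective of [6].

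We obtain matching bounds for both objectives. Our algorithm is a linear program in the style of Sherali and Adams [18], rounded by conditioning as in [2,16]. The new point in its analysis is a martingale estimate that charges the rounding loss to the optimal error itself. Our lower bounds use the familiar division of a formula into blocks [7,12]. They combine it with a list-recoverable code and with the classical majority random access code [1], which carries $t$ blocks at margin scale $1/\sqrt t$ instead of $1/t$.

Section 2 states the problems and the results. Section 3 develops the algorithm, Section 4 proves that it is optimal, and Section 5 concludes.

## 2. Problem formulation

Consider a two-class problem with $m$ training instances and $n\ge2$ base classifier spaces, each carrying a probability distribution. Let $a_{ji}\in[-1,1]$ be the margin of space $i$ on instance $j$, that is, the probability of a correct vote minus the probability of a wrong one. A space consisting of one classifier has $a_{ji}=\pm1$.

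The input is the rational matrix $(a_{ji})$, and $L$ denotes its bit length. A *weight vector* $w$ is a probability vector on $[n]=\{1,\dots,n\}$. Its margin on instance $j$ is $mr_j(w)=\sum_iw_ia_{ji}$. The committee size $k\ge3$ is always odd.

**Definition 1** (*Ensemble error problem*). The expected number of instances misclassified by $k$ independent draws from the mixture $w$ is
$$f(w)=\sum_{j=1}^mB(mr_j(w),k),\qquad B(\alpha,k)=\sum_{i>k/2}\binom ki\Big(\frac{1-\alpha}2\Big)^i\Big(\frac{1+\alpha}2\Big)^{k-i}.\tag{1}$$
An algorithm has ratio $R$ if it returns $w$ with $f(w)\le R\min f$. Minimizing $f$ is problem (39)–(40) of [6].

**Definition 2** (*Margin error problem*). For rational $\gamma\in(0,1)$, let $\mathrm{err}_\gamma(w)$ count the $j$ with $mr_j(w)<\gamma$, and let $\mathrm{err}(w)$ count those with $mr_j(w)\le0$. An algorithm has ratio $R$ if it returns $w$ with $\mathrm{err}(w)\le R\min\mathrm{err}_\gamma$.

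The lower bounds rest on the following standard hypothesis [11,15]. See [7] for its randomized form and [12] for its bounded-degree form.

**Gap-ETH.** There are constants $c_0,\rho,\Delta>0$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs in at most $\Delta$ clauses. Call a formula *far* if every assignment violates at least $\rho M$ clauses. No randomized algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable formulas from far ones with success probability $2/3$.

Throughout, $c$ and $C$ are positive constants whose values may change. They are absolute in Section 3 and depend only on $c_0,\rho,\Delta$ in Section 4. Put
$$T(k,R)=\frac{k}{R^2\ln R}.$$
We will prove the following results.

1. For every $R>1$, the ensemble error problem can be solved with ratio $R$ in time $n^{O(T(k,R))}\mathrm{poly}(L,k)$ (Proposition 4).
2. Under Gap-ETH, whenever $T(k,R)\ge C$, it cannot be solved with ratio $R$ in time $O(L^{cT(k,R)})$ (Proposition 6).
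3. For $R\ge2$, both statements hold for the margin error problem with $1/(R\gamma)^2$ in place of $T(k,R)$. The lower bound holds even for $\pm1$ classifiers (Propositions 4 and 7).

## 3. Approximation ratio and running time

### 3.1. Numerical properties

Write $B(\alpha)=B(\alpha,k)$ and $b(p)=B(1-2p)$. Thus $b(p)$ is the error of the majority when each vote is wrong with probability $p$. For odd $k$ put $\theta_k=2^{1-k}\binom{k-1}{(k-1)/2}$. The usual estimates for central binomial coefficients give $(2k)^{-1/2}\le\theta_k\le k^{-1/2}$.

**Lemma 1.**

1. *$B'(\alpha)=-\frac12k\theta_k(1-\alpha^2)^{(k-1)/2}$ and $B(-\alpha)=1-B(\alpha)$. The function $b$ is increasing, and it is convex on $[0,1/2]$. Also $|B''|\le k$ and $|B''''|\le Ck^2$.*
2. *$p^k\le b(p)\le kp$, and $b(\lambda p)\le\lambda^kb(p)$ for $1\le\lambda\le1/p$. On $(0,3/8]$ we have $b'/b\ge k/2$.*
3. *$(4p(1-p))^k\le4b(p)$, and $B(\alpha)\le e^{-k\alpha^2/2}$ for $\alpha\ge0$.*
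4. *Let $16\le Q\le e^k$, $s\le1/2$, $\mu>1/3$ and $b(s)\le2b(\mu)/Q$. Then $\mu>s$ and $b(\mu)\ln Q\le144k(\mu-s)^2$.*

**Proof.** (1) The derivative of the sum defining $B$ telescopes to the stated formula, and the symmetry holds because $k$ is odd. The other claims follow by differentiating again and using $|\alpha|^i(1-\alpha^2)^l\le(i/(i+2l))^{i/2}$ for $i\ge1$, $l\ge0$.

(2) The first two bounds are the term $i=k$ and a union bound. The others hold term by term. In particular, the logarithmic derivative of $p^i(1-p)^{k-i}$ is $(i-kp)/(p(1-p))\ge k/2$ when $i>k/2$ and $p\le3/8$.

(3) Let $P_p$ be the law of $k$ independent Bernoulli($p$) variables. Split the following sum according to the majority and apply the Cauchy–Schwarz inequality:
$$(4p(1-p))^{k/2}=\sum_\omega\sqrt{P_p(\omega)P_{1-p}(\omega)}\le2\sqrt{b(p)(1-b(p))}.$$
The second bound is Hoeffding's inequality.

(4) Monotonicity gives $\mu>s$. If $s<1/4$, then $144k(\mu-s)^2\ge k\ge\ln Q$. Otherwise, the data processing inequality for the binary relative entropy $\mathrm{kl}$ gives
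$$\tfrac{16}3k(\mu-s)^2\ge k\,\mathrm{kl}(\mu\|s)\ge\mathrm{kl}(b(\mu)\|b(s))\ge b(\mu)\ln\frac{b(\mu)}{e\,b(s)}\ge\tfrac13b(\mu)\ln Q.\qquad\square$$

### 3.2. Algorithm framework

Put $p_{ji}=(1-a_{ji})/2$ and $p_j(w)=\sum_iw_ip_{ji}$, so that $f(w)=\sum_jb(p_j(w))$. Fix a depth $t\ge1$, a grid $0=g_0<g_1<\dots<g_G=1$, and a cost $\phi$ on the grid.

The first unknown of the relaxation is the distribution of a sequence $H=(H_1,\dots,H_{t+1})\in[n]^{t+1}$. For each $j$ there is also an unknown joint distribution of $H$ and a *level* $Z_j\in\{g_1,\dots,g_G\}$. All these joint distributions have the same marginal on $H$. We minimize $\sum_jE\phi(Z_j)$ subject to
$$g_{l-1}\le E\big(p_{jH_{r+1}}\mid Z_j=g_l,\ H_1,\dots,H_r\big)\le g_l\tag{2}$$
for all $j$, all $l\ge1$ and $0\le r\le t$.

Each constraint becomes linear when multiplied by the probability of its conditioning event. We therefore have a linear program with $O(mGn^{t+1})$ variables and constraints. Every weight vector $w$ gives a feasible point: draw the $H_r$ independently from $w$, and let $Z_j$ be $p_j(w)$ rounded up to a positive grid point.

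Let $w^{(r)}$ be the conditional distribution of $H_{r+1}$ given $H_1,\dots,H_r$. This is a random weight vector with at most $n^r$ possible values. The procedure is summarized in Table 1.

**Table 1.** Algorithmic procedure.

| Stage | Action |
|---|---|
| Input | Margins $(a_{ji})$, depth $t$, grid and cost. |
| Optimization | Minimize $\sum_jE\phi(Z_j)$ subject to (2). |
| Conditioning | List all possible values of $w^{(0)},\dots,w^{(t)}$. |
| Output | The listed vector with the least $f$ (for margin error, the least $\mathrm{err}_{\gamma/2}$). |

### 3.3. Bounds for the rounding loss

Fix a feasible point and an instance $j$. Write $Z=Z_j$, $v_r=p_{jH_r}$ and $\mathcal F_r=\sigma(H_1,\dots,H_r)$. By (2),
$$\mu_r:=p_j(w^{(r)})=E(v_{r+1}\mid\mathcal F_r)\le E(Z\mid\mathcal F_r).$$

Suppose the relaxation considers a high level unlikely, and yet $\mu_r$ is large. Then the next draw must change the probability of a high level. A small nonnegative martingale cannot make many such changes, as the next lemma shows.

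**Lemma 2.** *Let $A$ be an event determined by $Z$. Put $\pi_r=P(A\mid\mathcal F_r)$ and $s_r=E(Z\mid A^c,\mathcal F_r)$. For $0<h<1$,*
$$\sum_{r=0}^{t-1}E\big[(\mu_r-s_r)_+^2\,\mathbf 1(\pi_r\le h)\big]\le\frac{2h}{(1-h)^2}P(A).$$

**Proof.** Write $E_r$ for expectation given $\mathcal F_r$, and let $d_r$ be the conditional covariance of $\mathbf 1_A$ and $v_{r+1}$. When $\pi_r<1$, (2) gives
$$d_r=(1-\pi_r)\big(\mu_r-E(v_{r+1}\mid A^c,\mathcal F_r)\big)\ge(1-\pi_r)(\mu_r-s_r).\tag{3}$$
Since $v_{r+1}$ is $\mathcal F_{r+1}$-measurable, we also have $d_r=E_r[(\pi_{r+1}-\pi_r)(v_{r+1}-\frac12)]$. Hence $2|d_r|\le E_r|\pi_{r+1}-\pi_r|$.

Let $\Psi(x)=x/(x+h)$. The martingale property and the Cauchy–Schwarz inequality give
$$\Psi(\pi_r)-E_r\Psi(\pi_{r+1})=\frac h{(\pi_r+h)^2}E_r\frac{(\pi_{r+1}-\pi_r)^2}{\pi_{r+1}+h}\ge\frac{4hd_r^2}{(\pi_r+h)^3}\ge\frac{d_r^2}{2h^2}\mathbf 1(\pi_r\le h).$$
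The expectations of the left side sum to at most $\Psi(\pi_0)\le P(A)/h$. Now apply (3). $\square$

**Lemma 3.**

1. *If the grid is $\{0,(1-\gamma)/2,1\}$, $R\ge2$ and $t\ge2304/(R\gamma)^2$, then*
$$\frac1t\sum_{r<t}P\big(\mu_r>\tfrac12-\tfrac\gamma4\big)\le R\,P(Z=1).$$
2. *If $16\le Q\le e^k$ and $t\ge2304k/(Q^2\ln Q)$, then*
$$\frac1t\sum_{r<t}Eb(\mu_r)\le2Q\,Eb(Z).$$
3. *If $t\ge4k$ and all gaps of the grid are at most $1/t$, then $Eb(\mu_t)\le(1+Ck/t)\,Eb(Z)$.*

**Proof.** (1) Take $A=\{Z=1\}$ and $h=3/(2R)\le3/4$. Then $s_r=(1-\gamma)/2$, so the event in question implies $\mu_r-s_r>\gamma/4$. Markov's inequality gives $P(\pi_r>h)\le P(A)/h$. By Lemma 2, the average is at most
$$\Big(\frac1h+\frac{512h}{\gamma^2t}\Big)P(A)\le R\,P(A).$$

(2) Put $\beta_r=E(b(Z)\mid\mathcal F_r)$, and call step $r$ *bad* if $b(\mu_r)>Q\beta_r$. The other steps contribute at most $Q\,Eb(Z)$ to the average.

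We first show that $\mu_r>1/3$ at a bad step. Let $\chi$ equal $b$ on $[0,1/3]$ and continue along its tangent afterwards. Then $\chi$ is convex and increasing, and $\chi\le b$ on $[0,1/2]$. The tangent therefore has slope at most $3$, so $\chi\le2\le4b$ on $[1/2,1]$. If $\mu_r\le1/3$, Jensen's inequality gives $b(\mu_r)=\chi(\mu_r)\le4\beta_r$, and the step is not bad.

Now take $A=\{Z>1/2\}$ and $h=2/Q$. Then $\pi_r\le2\beta_r$ and $P(A)\le2Eb(Z)$. At a bad step $\pi_r\le h$, and convexity on $[0,1/2]$ gives
$$b(s_r)\le\frac{\beta_r}{1-\pi_r}\le\frac{2b(\mu_r)}Q.$$
By Lemma 1(4) and Lemma 2,
$$\sum_{r<t}E\big[b(\mu_r)\mathbf 1(r\text{ is bad})\big]\le\frac{144k}{\ln Q}\cdot4h\,P(A)\le\frac{2304k}{Q\ln Q}Eb(Z)\le tQ\,Eb(Z).$$

(3) Let $\psi(p)=2k(p-\frac12)_+^2$. By Lemma 1(1), $b+\psi$ is convex. Put $\bar Z=E(Z\mid\mathcal F_t)$ and $\bar v=(v_1+\dots+v_t)/t$. We use $\mu_t\le\bar Z$, Jensen's inequality, and the tangent to $\psi$ at the $\mathcal F_t$-measurable point $\bar v$:
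$$\begin{aligned}Eb(\mu_t)-Eb(Z)&\le E\psi(Z)-E\psi(\bar Z)\\&\le E\big[\psi(Z)-\psi(\bar v)-\psi'(\bar v)(Z-\bar v)\big]\\&\le2k\,E\big[(Z-\bar v)^2\,\mathbf 1(\max(Z,\bar v)>\tfrac12)\big].\end{aligned}\tag{4}$$

Condition on $Z=p$. By (2), the successive conditional means of the $v_r$ lie in $[p-1/t,p]$. Azuma's inequality thus bounds the fourth moment of $p-\bar v$ by $C/t^2$.

The indicator in (4) has conditional mean at most $16b(p)^2$. This is trivial for $p>1/2$. For $p\le1/2$, the Chernoff bound, which needs only the bound on conditional means, and Lemma 1(3) give
$$P(\bar v>\tfrac12\mid Z=p)\le(4p(1-p))^{t/2}\le16b(p)^2.$$
Applying the Cauchy–Schwarz inequality given $Z$ bounds (4) by $(Ck/t)Eb(Z)$. $\square$

### 3.4. The running time

**Proposition 4.** *For every $R>1$, the ensemble error problem has a deterministic algorithm with ratio $R$ and running time $n^{O(T(k,R))}\mathrm{poly}(L,k)$.*

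*For every $R\ge2$, a vector with $\mathrm{err}_{\gamma/2}(w)\le R\min\mathrm{err}_\gamma$ can be found in time $n^{O(1/(R\gamma)^2)}\mathrm{poly}(L)$, where $L$ includes the length of $\gamma$.*

**Proof.** For margin error, use the grid and depth of Lemma 3(1), with $\phi(p)=\mathbf 1(p=1)$. The value of the program is at most $\min\mathrm{err}_\gamma$. Sum Lemma 3(1) over $j$. The best listed vector is at least as good as the resulting average.

For ensemble error, a zero column of $(p_{ji})$ gives $f=0$, so assume that there is none. Let $p_{\min}$ be the least positive entry. Every $w$ has a coordinate of size at least $1/n$, and hence $\min f\ge(p_{\min}/n)^k$.

Take $\phi=b$ and $g_l=(1+1/(kt))^{l-G}$ for $l\ge1$, where $G$ is the least integer for which $g_1\le(p_{\min}/n)^k/(mkt)$. Then $G=\mathrm{poly}(L,k,t)$ and all gaps are at most $1/t$. By Lemma 1(2), the value of the program is at most
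$$e^{1/t}\min f+mkg_1\le(1+3/t)\min f.$$

If $R\ge128$, apply Lemma 3(2) with $Q=\min(R/8,e^k)$ and the least admissible $t$. The ratio is at most $8Q\le R$. If $R<128$, apply Lemma 3(3) with $t=\lceil C'k/\ln R\rceil$ for a large constant $C'$. The ratio is at most $(1+Ck/t)(1+3/t)\le R$.

In both cases $t=O(1+T(k,R))$, and the procedure takes time $n^{O(t)}\mathrm{poly}(L,k)$. $\square$

## 4. The tightness property

In this section all parameters other than $M$ are fixed and $M\to\infty$. We may take $\rho$ rational and $\Delta$ an integer.

A row of the matrix $(a_{ji})$ is the same thing as an affine function of $w$ with values in $[-1,1]$ on the simplex. We give the rows rational weights. Clearing denominators and repeating rows turns each construction into an ordinary input with $\mathrm{poly}(M)$ rows.

Each construction has a parameter $t$, has length $L=2^{O(M/t)}$, and can be produced in time $2^{O(M/t)}$. Suppose that ratio $R$ suffices to separate satisfiable formulas from far ones. Running an $O(L^\lambda)$ algorithm and evaluating its output then takes time $2^{O((1+\lambda)M/t)}$. This contradicts Gap-ETH if $t\ge C$ and $\lambda\le ct$. It therefore suffices to obtain the separation with $t$ of the order of the claimed exponent.

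### 4.1. The basic construction

Fix an odd $t\ge3$ and an integer $q\ge2$. Put
$$\eta=\frac\rho{16\Delta},\qquad J=\Big\lceil\frac{2t}\rho\ln(4q)\Big\rceil,\qquad K=2^{t+3Jq}.$$
Adding dummy variables, divide the variables of the formula into $t$ blocks of size $N=\lceil3M/t\rceil\le4M/t$.

*The code.* Choose a map $\Gamma:\{0,1\}^N\to[q]^N$ uniformly at random. Say that $S\subseteq[N]\times[q]$ *captures* a word $a$ if $(e,\Gamma(a)_e)\in S$ for at least half of the positions $e$.

If $|S|\le Nq/100$, the Chernoff bound shows that a given word is captured with probability at most $5^{-N}$. A union bound over $S$ and over $q$ distinct words gives failure probability at most $(4/5)^{Nq}=o(1)$ for the standard list-recovery property
$$\text{every }S\text{ with }|S|\le Nq/100\text{ captures fewer than }q\text{ words.}\tag{5}$$
We assume (5) from now on.

*The columns.* There is a column $(u,a)$ for each block $u\in[t]$ and each word $a\in\{0,1\}^N$. There is also a column $(\xi,\sigma)$ for each $\xi\in\{\pm1\}^{[t]\times[q]}$ and $\sigma\in\{\pm1\}^N$. Thus $n=(t+2^{tq})2^N$. For each triple $(u,e,s)\in[t]\times[N]\times[q]$, define
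$$X_{ues}(w)=2t\sum_{a:\,\Gamma(a)_e=s}w_{u,a},\qquad Y_{ues}(w)=\frac2{\theta_t}\sum_{\xi,\sigma}w_{\xi,\sigma}\,\xi_{us}\sigma_e.$$

*The patterns.* Given a $J$-tuple of clauses, let $V_u$ be the set of its variables that lie in block $u$. A *pattern* $\Pi$ for the tuple consists of a set $U\subseteq[t]$ and, for each $u\in U$, a list of $q$ assignments to $V_u$, with repetitions allowed. Each tuple has at most $K$ patterns.

The column $(u,a)$ *escapes* $\Pi$ if $u\in U$ and the restriction of $a$ to $V_u$ is not listed. Let $z_\Pi(w)$ be twice the total weight of the escaping columns. The pattern is *valid* if, for every assignment $(a_1,\dots,a_t)$ satisfying the $J$ clauses, at least $\eta t$ of the columns $(u,a_u)$ escape. Validity can be checked by trying at most $2^{3J}$ assignments.

**Lemma 5.** *If the formula is satisfied by $(a_1,\dots,a_t)$, there is a weight vector $w^*$ with $X_{ues}=Y_{ues}=\mathbf 1(\Gamma(a_u)_e=s)$ for all triples and $z_\Pi\ge\eta$ for all valid patterns.*

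*If the formula is far, every weight vector satisfies at least one of the following:*

*(a) $Y_{ues}\ge\eta/(8q)$ for at least a fraction $\eta/200$ of the triples;*

*(b) $X_{ues}-Y_{ues}\ge\eta/(8q)$ for at least a fraction $\eta/200$ of the triples;*

*(c) at least half of the $J$-tuples have a valid pattern with $z_\Pi\le\eta/2$.*

**Proof.** In the satisfiable case, give weight $1/(2t)$ to each column $(u,a_u)$. Spread the remaining weight $1/2$ uniformly over $\xi$, pairing each $\xi$ with
$$\sigma_e=\operatorname{sign}\sum_{u=1}^t\xi_{u,\Gamma(a_u)_e}.$$
The majority of $t$ independent signs has correlation $\theta_t$ with each of them, and it is independent of all other signs. This gives the values of $Y$. The claims on $X$ and $z_\Pi$ follow from the definitions.

Now let the formula be far, and suppose that (a) and (b) fail. Put
$$S_u=\{(e,s):X_{ues}\ge\eta/(4q)\},\qquad U=\{u:|S_u|\le Nq/100\}.$$
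Then $\sum_u|S_u|<\eta tNq/100$, so $|U|>(1-\eta)t$. For $u\in U$, use (5) to choose a list $\Lambda_u$ of $q$ words that includes all words captured by $S_u$. Every other word misses $S_u$ at more than half of the positions. Hence
$$\frac N2\cdot2t\sum_{a\notin\Lambda_u}w_{u,a}\le\sum_{(e,s)\notin S_u}X_{ues}\le\frac{N\eta}4.$$
For any tuple of clauses, restricting the lists $\Lambda_u$ to the sets $V_u$ therefore gives a pattern with $z_\Pi\le\eta/2$. It remains to show that this pattern is valid for at least half of the tuples.

A *selection* is a partial assignment that chooses a word from $\Lambda_u$ for at least $(1-2\eta)t$ blocks $u\in U$. There are at most $(q+1)^t$ selections. The unassigned blocks meet at most $2\eta tN\Delta\le\rho M/2$ clauses. Since the formula is far, each selection makes all literals false in at least $\rho M/2$ clauses. A random tuple contains such a clause for every selection, except with probability at most
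$$(q+1)^te^{-\rho J/2}\le\tfrac12.$$

Consider a tuple with this property, and suppose that its pattern is not valid. Then some assignment satisfying the tuple has fewer than $\eta t$ escaping columns. For more than $(1-2\eta)t$ blocks $u\in U$, it agrees on $V_u$ with a word of $\Lambda_u$. These words form a selection that falsifies no clause of the tuple, a contradiction. $\square$

### 4.2. Tightness for the ensemble error

**Proposition 6.** *Assume Gap-ETH. There are $c,C>0$ such that, for every odd $k\ge3$ and every $R>1$ with $T(k,R)\ge C$, no randomized algorithm solves the ensemble error problem with ratio $R$ in time $O(L^{cT(k,R)})$. The constant hidden in $O(\cdot)$ may depend on $k$ and $R$.*

**Proof.** We distinguish three ranges of $R$.

**(1) $R\ge2$.** Take $q=\lceil2000R/\eta\rceil$. Let $t$ be the largest odd integer with
$$k\ge C_1tq^2\ln q,\tag{6}$$
where $C_1$ is a large constant. Then $t\ge cT(k,R)$. We use the columns of Section 4.1 and two kinds of rows.

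Put $\gamma=\theta_t\eta/(32q)$. Each triple has a *test row* with margin
$$\gamma-\theta_tY_{ues}(w)/4.\tag{7}$$
This lies in $[-1,1]$ because $|\theta_tY_{ues}|\le2$. The test rows share total weight $1$ equally.

Let $g$ be an affine function with $|g|\le1$ on the simplex. A *guard* for $g$ with *price* $\omega$ is a row with margin $1/2-g/4$ and weight $\omega/b(1/4)$. It contributes $\omega\,b(1/4+g/8)/b(1/4)$ to $f$. By Lemma 1(2), this is at most $\omega$ when $g\le0$, and at least $\omega e^{kg/16}$ when $g\ge0$. We add two families of guards:

- For every triple, a guard for $(X_{ues}-Y_{ues})/(2t)$. These have equal prices summing to $1/q$. Here $|g|\le1$ because $t\theta_t\ge1$.
- For every tuple and each of its valid patterns, a guard for $(\eta-z_\Pi)/2$, with price $1/(qKM^J)$.

Suppose the formula is satisfiable. All guards have $g(w^*)\le0$, and all but a fraction $1/q$ of the test rows have margin $\gamma$. By Lemma 1(3) and (6),
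$$f(w^*)\le\frac1q+e^{-k\gamma^2/2}+\frac2q\le\frac4q\le\frac\eta{500R}.$$

Suppose the formula is far, and apply Lemma 5 to any $w$. In case (a), test rows of total weight at least $\eta/200$ have nonpositive margin, so $f(w)\ge\eta/400$. In cases (b) and (c), respectively,
$$f(w)\ge\frac\eta{200q}\exp\Big(\frac{k\eta}{256qt}\Big),\qquad f(w)\ge\frac{e^{k\eta/64}}{2qK}.$$
Since $\ln K=O(tq\ln q)$, both quantities are at least $\eta/400$ by (6). Thus ratio $R$ separates the two cases.

**(2) $R=1+\varepsilon$ with $\varepsilon\le\varepsilon_0$,** where $\varepsilon_0$ is a small constant. Here we use the concavity of $B$ on negative margins, which rewards variance. A reward for variance also underlies the reduction in [10].

Divide the *clauses* into $t$ blocks of at most $2M/t$ clauses each. There is a column $(u,a)$ for each $\pm1$ assignment $a$ to the variables of block $u$ that satisfies the block. If some block has no column, reject the formula. We have $n\le t2^{6M/t}$.

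A *link* is a triple $(u,u',v)$ in which $u<u'$ and the variable $v$ occurs in both blocks. Each block lies in at most $6\Delta M/t$ links. Greedy edge colouring therefore divides the links into $D=\lceil12\Delta M/t\rceil$ matchings of the blocks, some possibly empty. Define
$$W_u=\sum_aw_{u,a},\qquad s_{uu'v}=\sum_aw_{u,a}\,a(v)+\sum_aw_{u',a}\,a(v).$$
Choose one of the matchings $\mathcal M$ and signs $\xi\in\{\pm1\}^t$ uniformly at random, and put
$$S=\sum_{(u,u',v)\in\mathcal M}\xi_us_{uu'v},\qquad S'=\sum_u\xi_u\Big(W_u-\frac1t\Big).$$
Then $|S|\le1$ and $|S'|\le2$.

Fix a rational $\alpha_0\in[1/(4\sqrt k),1/(2\sqrt k)]$. For each outcome $(\mathcal M,\xi)$, create rows with margins $-\alpha_0+S/4$ and $\alpha_0+S'/4$. The rows of the first kind share total weight $1$ equally. Those of the second kind share total weight $A$, a large constant. By the symmetry of $B$ and of the signs,
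$$f(w)=f_0-Eh(S)+A\,Eh(S'),$$
where $f_0=B(-\alpha_0)+AB(\alpha_0)\le1+A$ and
$$h(x)=\tfrac12\big(B(\alpha_0+x/4)+B(\alpha_0-x/4)\big)-B(\alpha_0).$$

By Lemma 1(1), $h$ is even and nondecreasing on $[0,2]$, and $\kappa=B''(\alpha_0)/32$ is at least $ck$. Taylor's theorem and monotonicity give, for $|x|\le2$,
$$|h(x)-\kappa x^2|\le Ck^2x^4,\qquad c\min(1,kx^2)\le h(x)\le\min(1,kx^2).\tag{8}$$

Put $V=ES'^2=\sum_u(W_u-1/t)^2$. Define the seminorm $\tau$ by
$$\tau(w)^2=ES^2=\frac1D\sum_{\text{links}}s_{uu'v}^2.$$
For any real vector $w$ with blocks $w_u$, the sum of $s_{uu'v}^2$ over one matching is at most $2\sum_u\|w_u\|_1^2$. For weight vectors this yields
$$ES^2\le2(V+1/t),\qquad ES^4\le12(V+1/t)^2.\tag{9}$$
Let $\ell$ be the number of links, and put $\tau_*^2=4\ell/(Dt^2)$ and $f_1=f_0-\kappa\tau_*^2$.

If the formula is satisfiable, give weight $1/t$ to the restriction of a satisfying assignment to each block. Then $V=0$ and every $s_{uu'v}$ equals $\pm2/t$. By (8) and (9),
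$$\min f\le f_1+Ck^2/t^2.\tag{10}$$

Now let the formula be far. Any choice of one column per block is inconsistent on at least $\rho M/\Delta$ links, because each inconsistent variable affects at most $\Delta$ clauses. When the chosen columns have weight $1/t$, those links have $s_{uu'v}=0$. Such choices are the vertices of the polytope $\{V=0\}$, and $\tau^2$ is convex. With $\zeta=\rho/(4\Delta^2)$, it follows that
$$\tau(w')^2\le\tau_*^2-\zeta/t\qquad\text{whenever }V(w')=0.\tag{11}$$

Given any $w$, rescale each block to mass $1/t$, filling empty blocks arbitrarily, and call the result $w'$. Then $\tau(w)\le\tau(w')+\sqrt{2V}$ and $\tau(w')^2\le2/t$. Put $v_0=(\zeta/12)^2$.

If $V\le v_0/t$, these bounds give $\tau(w)^2\le\tau_*^2-\zeta/(2t)$. Since $h\ge0$, (8) and (9) imply
$$f(w)\ge f_1+\frac{\kappa\zeta}{2t}-\frac{Ck^2}{t^2}.\tag{12}$$

If $V>v_0/t$, then (8) and (9) give $Eh(S)\le(2+2/v_0)\min(1,kV)$. The Paley–Zygmund inequality gives $P(S'^2\ge V/2)\ge1/12$, so $Eh(S')\ge c\min(1,kV)$. For $A$ large enough, $f(w)\ge f_0$. Since (11) forces $\tau_*^2\ge\zeta/t$, inequality (12) holds in this case too.

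For $t\ge Ck$, the bounds (10) and (12) differ by at least $ck/t$, while the bound (10) is at most $2+A$. Hence ratio $1+c_1k/t$ separates the two cases, for some constant $c_1>0$. Take $t=\lfloor c_1k/\varepsilon\rfloor$. This is at least $Ck$ when $\varepsilon_0$ is small. It is at least $cT(k,R)$ because $R^2\ln R\ge\varepsilon$.

**(3) $1+\varepsilon_0<R<2$.** An algorithm with ratio $R$ also has ratio $2$, and $T(k,R)\le CT(k,2)$. So case (1) applies. $\square$

### 4.3. Tightness for the margin error

**Proposition 7.** *Assume Gap-ETH. There are $c,C>0$ such that, whenever $R\ge2$ and $1/(R\gamma)^2\ge C$, no randomized algorithm solves the margin error problem with ratio $R$ in time $O(L^{c/(R\gamma)^2})$. This holds even if all $a_{ji}$ are $\pm1$.*

**Proof.** Use Section 4.1 with $q=\lceil400R/\eta\rceil$ and with the largest odd $t$ such that
$$\gamma\le\frac{\eta^2}{6400\,q\sqrt{2t}}.$$
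Then $t\ge c/(R\gamma)^2$. Keep the test rows (7), with the present $\gamma$.

A guard for $g$ is now a row of weight $1$ with margin $\gamma-g/2$. It has margin at least $\gamma$ if $g\le0$, and it is misclassified if $g\ge2\gamma$. Add guards for $(\eta-z_\Pi)/2$ for all valid patterns. Also add guards for
$$\frac{\theta_t}{2t}\sum_{u\in U}(X_{ues}-Y_{ues}),\qquad U\subseteq[t],\ e\in[N],\ s\in[q].$$
All these functions are bounded by $1$ in absolute value.

If the formula is satisfiable, then $\mathrm{err}_\gamma(w^*)=1/q\le\eta/(400R)$.

If it is far, apply Lemma 5. In case (a), test rows of total weight at least $\eta/200$ have margin at most $\gamma-\theta_t\eta/(32q)\le-199\gamma$. In case (b), there is a pair $(e,s)$ for which at least $\eta t/200$ blocks satisfy the inequality in (b). The guard for this set of blocks has $g\ge\theta_t\eta^2/(3200q)\ge2\gamma$. In case (c), some guard has $g\ge\eta/4\ge2\gamma$. So every $w$ has $\mathrm{err}(w)\ge\eta/200$, which gives the separation.

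To obtain $\pm1$ entries we use the following *splitting* operation. Choose a constant $D$ such that $D(1+a)/2$ is an integer for every entry $a$. Replace each column and each row by $D$ copies, indexed by $i$ and $i'$ respectively. The entry $a$ becomes $+1$ if $(i+i')\bmod D<D(1+a)/2$, and $-1$ otherwise. Copies of a test row share its weight, while each copy of a guard has weight $1$.

Spreading $w^*$ evenly over the copies preserves all its margins. For any new weight vector, the margins of the copies of a row average to the old margin under the merged weights. Hence a misclassified guard has a misclassified copy.

Split once. For each copy of a test row, add a guard whose function $g$ is half the difference between its margin and the mean margin of all copies of that row. These functions vanish at $w^*$. In case (a), either a new guard is misclassified, or all copies of the affected test rows have margin below $-199\gamma+4\gamma<0$. So the separation is preserved.

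Finally, split a second time. This converts the new guards to $\pm1$ rows and only duplicates the rows that were already $\pm1$. $\square$

### 4.4. Consequences for polynomial time

**Corollary 8.** *Assume Gap-ETH.*

1. *The ensemble error problem has a polynomial-time algorithm with ratio $O(\sqrt{k/\ln k})$, and none with ratio $o(\sqrt{k/\ln k})$.*
2. *For each fixed $k$ it has a polynomial-time approximation scheme. The optimal exponent of the running time for ratio $1+\varepsilon$ is $\Theta(k/\varepsilon)$ as $\varepsilon\to0$.*
3. *For the margin error problem, the linear program (41) of [6], which minimizes $\sum_j(\gamma-mr_j(w))_+$, has ratio $1+1/\gamma$. No polynomial-time algorithm has ratio $o(1/\gamma)$.*

**Proof.** The exponent $T(k,R)$ is bounded for $R=2\sqrt{k/\ln k}$, and it tends to infinity for $R=o(\sqrt{k/\ln k})$. It is of order $k/\varepsilon$ for $R=1+\varepsilon\le2$. Parts (1) and (2) therefore follow from Propositions 4 and 6. Part (3) follows from Proposition 7 and the familiar inequalities
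$$\gamma\,\mathrm{err}(w)\le\sum_j(\gamma-mr_j(w))_+\le(1+\gamma)\,\mathrm{err}_\gamma(w).\qquad\square$$

## 5. Conclusions

We have determined, up to a constant in the exponent, the time needed to minimize the ensemble error of [6] to any prescribed ratio. The single expression $k/(R^2\ln R)$ covers the whole range from approximation schemes to polynomial time. For the margin error the corresponding expression is $1/(R\gamma)^2$. Improving the ratio of the soft-margin program by a large factor thus requires an exponent of the order of the square of that factor.

The algorithms are unconditional. The lower bounds assume Gap-ETH and concern algorithms that return weights for the given classifier spaces. The hard inputs have many more spaces than instances, and those for large ratios have very small optimal error rates. We have not settled whether the same trade-off holds under weaker hypotheses, or for learners that may combine the classifiers by rules other than voting.

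## References

[1] A. Ambainis, D. Leung, L. Mančinska, M. Ozols, Quantum random access codes with shared randomness, arXiv:0810.2937, 2008.

[2] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: Proceedings of FOCS, 2011.

[3] S. Ben-David, D. Loker, N. Srebro, K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, in: Proceedings of ICML, 2012.

[4] A. Birnbaum, S. Shalev-Shwartz, Learning halfspaces with the zero-one loss: time-accuracy tradeoffs, in: Proceedings of NIPS, 2012.

[5] L. Breiman, Random forests, Mach. Learn. 45 (1) (2001) 5–32.

[6] Q. Cai, C. Zhang, C. Peng, Analysis of classification margin for classification accuracy with applications, Neurocomputing (2008), doi:10.1016/j.neucom.2008.03.015.

[7] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan, From gap-exponential time hypothesis to fixed parameter tractable inapproximability: clique, dominating set, and more, SIAM J. Comput. 49 (4) (2020).

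[8] E. de Klerk, M. Laurent, P.A. Parrilo, A PTAS for the minimization of polynomials of fixed degree over the simplex, Theor. Comput. Sci. 361 (2006) 210–225.

[9] I. Diakonikolas, D.M. Kane, P. Manurangsi, Nearly tight bounds for robust proper learning of halfspaces with a margin, in: Proceedings of NeurIPS, 2019.

[10] I. Diakonikolas, D.M. Kane, P. Manurangsi, The complexity of adversarially robust proper learning of halfspaces with agnostic noise, in: Proceedings of NeurIPS, 2020.

[11] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[12] I. Dinur, P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, arXiv:1805.03867, 2018.

[13] A. Lacasse, F. Laviolette, M. Marchand, F. Turgeon-Boutin, Learning with randomized majority votes, in: Proceedings of ECML PKDD, 2010.

[14] P.M. Long, R.A. Servedio, Learning large-margin halfspaces with more malicious noise, in: Proceedings of NIPS, 2011.

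[15] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proceedings of ICALP, 2017.

[16] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of SODA, 2012.

[17] R.E. Schapire, Y. Freund, P. Bartlett, W.S. Lee, Boosting the margin: a new explanation for the effectiveness of voting methods, Ann. Stat. 26 (5) (1998) 1651–1686.

[18] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (3) (1990) 411–430.

[19] C. Tamon, J. Xiang, On the boosting pruning problem, in: Proceedings of ECML, 2000.
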